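# Sharp Learning Exponents for the Leader under Value Feedback in Sequential Bilevel Games with Strongly Concave Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader repeatedly faces a follower who maximizes an unknown strongly concave Lipschitz function of $n\ge2$ variables, less a linear payment, over a bounded convex set. The leader controls the prices and the set, observes exactly, and has a known Lipschitz objective without coupling constraints. We ask how many rounds she needs, in the worst case, to find a globally $\varepsilon$-optimal decision. If she observes the follower's responses and optimal values, the answer is $\varepsilon^{-n}$ up to a logarithm. This requires no smoothness and no parametric model. It remains true if the follower also has unknown convex constraints that satisfy a uniform Slater condition. Without the values, at least order $\varepsilon^{-(2n-1)}$ rounds are needed. For objectives with bounded derivatives of all orders, the exponent is $(n-1)/2$ with values. Without values it is $n-1/2$, or $n-1$ in games without prices. Diagonal quadratic objectives already attain these three exponents. No bound depends on the leader's decision space. We count rounds, not computation.

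*Key words and phrases.* Bilevel optimization, Inverse optimization, Sequential games, Value feedback, Unknown constraints, Minimax regret.

## 1. Introduction

A leader who does not know the follower's problem can try to learn it through repeated play. Molan et al. (2025) study this situation for concave quadratic followers. They adapt the online method of Bärmann et al. (2017) and the inverse KKT method of Keshavarz et al. (2011), and their guarantees concern the lower level. They leave open whether anything can be guaranteed for the leader's own payoff. They also ask about leaders who explore deliberately, about more general objectives, and about unknown constraints. Moreover, their pricing experiments succeed only after side information is added, including the follower's observed objective values. It is therefore natural to ask how much these values are worth.

We address these questions for strongly concave followers with $n\ge2$ variables. The leader may influence both the follower's convex feasible set and a linear price term. Her own objective is known and Lipschitz in the response, there are no coupling constraints, and observations are exact. The worst-case number of rounds that she needs to find a globally $\varepsilon$-optimal decision grows like $\varepsilon^{-d}$, with the following exponents $d$.

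| Follower's objective | Responses only | Responses and values |
|---|---|---|
| Diagonal quadratics, or any larger class with bounded derivatives of all orders | $n-\frac12$, and $n-1$ without prices | $\frac{n-1}{2}$ |
| All strongly concave Lipschitz functions | between $2n-1$ and $\frac{5n-1}{2}$ | $n$ |

We do not determine the lower left entry. The others are sharp up to a logarithm, except that the upper right entry loses a factor $\varepsilon^{-o(1)}$ outside polynomial classes of bounded degree. An exponent $d>1$ corresponds to minimax regret $T^{1-1/d+o(1)}$ over $T$ rounds.

Three consequences stand out. First, for smooth followers in games without prices, one additional number per round halves the exponent exactly. Second, knowing that a smooth follower is quadratic, or even diagonal, does not improve the exponent. Third, with value feedback the leader needs no parametric model of the follower. The exponent $n$ also covers unknown convex constraints under a uniform Slater condition (Corollary 1). This is the cost of a grid in the follower's space, although the leader need not be able to steer him to any prescribed point.

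Online inverse linear optimization now has optimal regret bounds that are independent of the horizon (Sakaue 2026; Gupta et al. 2026). These bounds measure predictions by the follower's objective, so they do not control the leader's payoff. Closer to our question, Borrero et al. (2022) compare several types of feedback for linear followers and give policies that recover the leader's optimum. Roth et al. (2016) treat unknown strongly concave followers on a fixed known set. They need only polynomially many rounds, provided that the leader can induce target responses and her payoff is concave in the response. Sessa et al. (2020) assume that the response map lies in a reproducing kernel Hilbert space. Li and Han (2023) assume a strongly convex reduced problem, and Fischer and Paccagnan (2026) obtain stationary points. For cooperative games with noisy linear rewards, Zhao et al. (2023) prove bounds that are exponential in the number of parameters. We know of no earlier work that determines the rates for nonparametric followers with leader-dependent constraints, or the effect of value feedback on the exponent.

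Our method is assembled from known tools. It plays potential maximizers, as in Malherbe and Vayatis (2017). Its analysis combines the sampling argument of Clarkson (1995) and Gärtner and Welzl (2001) with a version of the star number (Hanneke and Yang 2015; Foster et al. 2021). The new work lies in estimating this number. For smooth followers with values, we reduce the problem to an algebraic hypersurface and apply the Yomdin–Gromov lemma. For nonsmooth followers, we use the regions of Macbeath (1952); see also Ewald et al. (1970). Our quadratic lower bounds adapt the hidden-cap construction used by Dong et al. (2021) and Zhao et al. (2023).

Section 2 gives the model and the main theorem, and Section 3 presents the method. Sections 4 and 5 treat smooth and nonsmooth followers. Section 6 contains the lower bounds, and Section 7 concludes. Two geometric lemmas are proved in Appendix A.

## 2. Problem Statement

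Let $n\ge2$, let $|\cdot|$ be the Euclidean norm, and let $B$ be the closed unit ball of $\mathbb R^n$. Fix $0<\mu\le1/2$ and $M\ge10$. In each round the leader chooses $x$ from an arbitrary nonempty set $X$, and the follower responds with
$$
y_f(x):=\arg\max_y\{f(y)-\langle\pi(x),y\rangle : y\in Y(x)\}.
$$
The leader earns $r_f(x):=F(x,y_f(x))$. Her full-information value is $V(f):=\sup_x r_f(x)$, and the *loss* of $x$ is $V(f)-r_f(x)$. She knows the *game* $(X,Y,\pi,F)$ and a class $\mathcal F$ that contains the fixed function $f$. A game is *price-free* if $\pi\equiv0$.

**Assumption 1.** *For every $x\in X$, the set $Y(x)\subseteq B$ is nonempty, closed, and convex, $|\pi(x)|\le M$, and $F(x,\cdot):B\to[0,1]$ is $1$-Lipschitz.*

**Assumption 2.** *The class $\mathcal F$ is contained in the class $\mathcal L$ of all $f:\mathbb R^n\to\mathbb R$ such that $f+\frac\mu2|\cdot|^2$ is concave and $f$ is $M$-Lipschitz on $3B$.*

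No regularity in $x$ is required. After scaling, the model includes the pricing problem of Molan et al. (2025). It does not include their interdiction problem, in which $F$ itself depends on $f$.

We use two types of subclasses of $\mathcal L$. The class $\mathcal C^k$ consists of the members that are $C^k$ near $B$ and whose partial derivatives of orders $1,\dots,k$ are bounded on $B$ by a given constant $M_k$. The class $\mathcal D$ consists of the diagonal quadratics
$$
f_\theta(y):=\sum_{l=1}^n\Big(c_ly_l-\frac{a_l}2y_l^2\Big),\qquad \theta=(c,a),\quad|\theta-\theta_0|\le\tfrac12,
$$
where $\theta_0:=(e,\mathbf 1)$ and $e:=\mathbf 1/\sqrt n$.

After playing $x$, the leader observes $o_f(x)$. Under *response feedback*, $o_f(x)=y_f(x)$. Under *value feedback*, $o_f(x)=(y_f(x),f(y_f(x)))$. Since prices are known, the latter amounts to seeing the response and the follower's optimal value. A function $h\in\mathcal F$ is *consistent* if $o_h(x)=o_f(x)$ for all $x$ played so far.

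Let $N(\varepsilon)$ be the least $T$ with the following property: for every game there is a randomized policy that, for every $f\in\mathcal F$, plays a decision of loss at most $\varepsilon$ within $T$ rounds with probability at least $2/3$. The minimax regret is
$$
R(T):=\sup_{\text{games}}\ \inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(V(f)-r_f(x^t)\big).
$$
The constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $n,\mu,M$ and, where relevant, on $k$, $M_k$, and the exponent.

We call $d$ a *lower exponent* if, for small $\varepsilon$ and large $T$,
$$
N(\varepsilon)\gtrsim\varepsilon^{-d},\qquad R(T)\gtrsim T^{1-1/d}.
$$
We call $d$ an *upper exponent* if, in the same range,
$$
N(\varepsilon)\lesssim\varepsilon^{-d}\log\frac1\varepsilon,\qquad
R(T)\lesssim\begin{cases}T^{1-1/d}\log^2T,&d>1,\\ \log^3T,&d\le1.\end{cases}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

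*(a) Under value feedback with $\mathcal F=\mathcal L$, the number $n$ is both a lower and an upper exponent.*

*(b) Under value feedback with $\mathcal D\subseteq\mathcal F\subseteq\mathcal C^k$ and $k\ge4$, the number $(n-1)/2$ is a lower exponent and $(n-1)/2+3n/k$ is an upper exponent. The term $3n/k$ can be omitted if $\mathcal F$ consists of polynomials of degree less than $k$.*

*(c) Under response feedback with $\mathcal D\subseteq\mathcal F\subseteq\mathcal C^3$, the number $n-1/2$ is both a lower and an upper exponent. For price-free games, the same holds with $n-1$.*

*(d) Under response feedback with $\mathcal F=\mathcal L$, the number $2n-1$ is a lower exponent and $(5n-1)/2$ is an upper exponent.*

*Parts (a) and (b) also hold if only price-free games are considered.*

In particular, if $\mathcal D\subseteq\mathcal F\subseteq\mathcal C^k$ for every $k$, with arbitrary constants $M_k$, then part (b) gives $N(\varepsilon)=\varepsilon^{-(n-1)/2-o(1)}$.

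## 3. A Sampling Method

We first reduce Theorem 1 to a counting problem. Fix $\mathcal F$ and the type of feedback. A *$\delta$-star of size $m$* consists of a game, decisions $x_1,\dots,x_m$, and functions $f,h_1,\dots,h_m\in\mathcal F$ such that
$$
o_{h_j}(x_i)=o_f(x_i)\quad(i\ne j),\qquad |y_{h_i}(x_i)-y_f(x_i)|>\delta\quad\text{for all }i.
$$
Let $s(\delta)$ be the supremum of the sizes of $\delta$-stars. It is nonincreasing in $\delta$. For statements about price-free games, only such games are admitted in this definition.

The optimality conditions of the follower let us replace $X$ by a small finite set.

**Lemma 1.** *For $\varepsilon\in(0,1)$ there is a set $X_\varepsilon\subseteq X$ of cardinality $\lesssim\varepsilon^{-4n}$ that contains, for every $f\in\mathcal L$, a decision of loss at most $\varepsilon$.*

*Proof.* Call $(x,y,g)$ admissible if $y\in Y(x)$, $|g|\le M$, and $\langle g-\pi(x),z-y\rangle\le0$ for all $z\in Y(x)$. Partition $B\times MB$ into $\lesssim\eta^{-2n}$ cells of diameter at most $\eta:=\mu\varepsilon^2/(36(M+1))$. For each cell, consider the admissible triples with $(y,g)$ in that cell. If there are any, select one for which $F(x,y)$ is within $\varepsilon/3$ of the supremum. Let $X_\varepsilon$ consist of the selected decisions.

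Given $f$, choose $x$ of loss at most $\varepsilon/3$ and put $y=y_f(x)$. By optimality, $(x,y,g)$ is admissible for some supergradient $g$ of $f$ at $y$. Let $(x',y',g')$ be the triple selected in its cell, and put $y''=y_f(x')$. Then
$$
\begin{aligned}
\tfrac\mu2|y''-y'|^2&\le f(y'')-f(y')-\langle\pi(x'),y''-y'\rangle\\
&\le f(y)+\langle g,y''-y\rangle-f(y')-\langle g',y''-y'\rangle\le(2M+2)\eta .
\end{aligned}
$$
Thus $|y''-y'|\le\varepsilon/3$, and $r_f(x')\ge F(x',y')-\varepsilon/3\ge V(f)-\varepsilon$. □

In the following method, $\beta$ always denotes the largest payoff observed so far.

---

**Algorithm 1** A Sampling Method

**Input:** The game, the class $\mathcal F$, and a number $K$ of phases.

1. Play an arbitrary decision.
2. For each phase $p=1,\dots,K$, set $\varepsilon_p=2^{-p}$ and $L_p=\lceil\log_2|X_{\varepsilon_p}|\rceil$. For each stage $l=L_p,L_p-1,\dots,0$:
   - Let $A$ be the set of $x\in X_{\varepsilon_p}$ such that $r_h(x)>\beta+\varepsilon_p$ for some consistent $h\in\mathcal F$.
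   - Select each element of $A$ independently with probability $2^{-l}$, and play all selected decisions.
3. From now on, play the best decision observed.

---

**Theorem 2.** *Let $d>0$. If $s(\delta)\lesssim\delta^{-d}$ for $\delta\in(0,1)$, then $d$ is an upper exponent, and Algorithm 1 attains the bounds. If $s(\delta)\gtrsim\delta^{-d}$ for small $\delta$, then $d$ is a lower exponent.*

*Proof.* The last stage of a phase plays all of $A$, and $f$ is always consistent. By Lemma 1, after phase $p$ we have
$$
V(f)\le\beta+2\varepsilon_p. \tag{1}
$$
With $\varepsilon_0=1$, this also holds before the first phase.

Consider a stage of phase $p$ and condition on the past, so that $A$ and $\beta$ are fixed. For $S\subseteq A$, call $x\in S$ *essential for $S$* if some $h\in\mathcal F$ satisfies $o_h=o_f$ on $S\setminus\{x\}$ and
$$
r_h(x)>\varepsilon_p+\max\big(\{\beta\}\cup\{r_f(x'):x'\in S\setminus\{x\}\}\big).
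$$
Discard one maximizer of $r_f$ on $S$. As $F$ is $1$-Lipschitz, the remaining essential elements and their witnesses $h$ form an $\varepsilon_p$-star. Hence at most $s(\varepsilon_p)+1$ elements are essential. Now let $\delta\ge\varepsilon_p$. By (1) for phase $p-1$, a decision of loss greater than $5\delta$ has $r_f(x)<\beta-\delta$. The essential elements with such a loss therefore form a $\delta$-star, and there are at most $s(\delta)$ of them.

Let $S$ be the random selection of the stage, and let $E_x$ be the event that $x\in A$ is essential for $S\cup\{x\}$. This event is independent of the event $x\in S$. Consequently,
$$
\sum_{x\in A}\mathbb P(E_x)=2^l\,\mathbb E\big|\{x\in S:x\text{ is essential for }S\}\big|\le2^l(s(\varepsilon_p)+1).
$$
A decision is eligible in the next stage only if it lies in $A$ and $E_x$ occurs. It is then selected with probability $2^{1-l}$. The first stage plays at most one decision in expectation. Thus phase $p$ has expected length at most
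$$
1+2L_p(s(\varepsilon_p)+1). \tag{2}
$$
For $\delta\ge\varepsilon_p$, the same argument bounds the expected number of its rounds with loss greater than $5\delta$ by $1+2L_ps(\delta)$.

Lemma 1 gives $L_p\lesssim p$. For $K=\lceil\log_2(2/\varepsilon)\rceil$, the upper bound on $N(\varepsilon)$ follows from (1), (2), and Markov's inequality.

For the regret, take $K=\lceil\log_2T\rceil$. For $j\le K$, the expected number of rounds with loss greater than $5\varepsilon_j$ is $\lesssim K^2(s(\varepsilon_j)+1)$. Here we use (2) for phases $p\le j$, the second estimate for phases $p>j$, and (1) after the last phase. Summing over dyadic levels of loss bounds the regret by
$$
C\varepsilon_JT+CK^2\sum_{j\le J}\varepsilon_j^{1-d}\qquad\text{for every }J\in\{1,\dots,K\}.
$$
Choose $J=\lceil K/d\rceil$ if $d>1$ and $J=K$ otherwise.

For the lower bounds, take a $\delta$-star of size $m$ with $\delta<1$. Restrict $X$ to $x_1,\dots,x_m$ and set $F(x_i,y)=\min\{1,|y-y_f(x_i)|\}$. Against $h_j$, every decision other than $x_j$ has loss greater than $\delta$. Until $x_j$ is played, a run against $h_j$ coincides with the run against $f$ that uses the same random choices. The latter plays at most $T$ decisions in $T$ rounds. Hence, for some $j$, the policy plays $x_j$ against $h_j$ with probability at most $T/m$. This gives $N(\delta)\ge2m/3$, and $R(T)\ge\delta T/2$ whenever $m\ge2T$. For the regret, choose $\delta=cT^{-1/d}$. □

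We will use the following notation for a $\delta$-star. Put $y_i:=y_f(x_i)$ and write $y_{h_i}(x_i)=y_i+\delta_iu_i$ with $|u_i|=1$ and $\delta_i>\delta$. Put $b_i:=\langle\pi(x_i),u_i\rangle$.

**Lemma 2.** *For $t\in[0,\delta]$ and $j\ne i$,*
$$
h_i(y_i+tu_i)-h_i(y_i)\ge tb_i+\mu\delta t/2, \tag{3}
$$
$$
h_j(y_i+tu_i)-h_j(y_i)\le tb_i. \tag{4}
$$
*Under value feedback, we also have*
$$
h_j(y_i)=f(y_i). \tag{5}
$$

*Proof.* The segment $y_i+[0,\delta_i]u_i$ lies in $Y(x_i)$. Thus (4) and (5) follow from $o_{h_j}(x_i)=o_f(x_i)$. The $\mu$-strongly concave function $\varphi(t)=h_i(y_i+tu_i)-tb_i$ is maximized over $[0,\delta_i]$ at $\delta_i$. Therefore
$$
\varphi(\delta_i)-\varphi(t)\ge\tfrac\mu2(\delta_i-t)^2\qquad(0\le t\le\delta_i). \tag{6}
$$
The case $t=0$ and concavity give (3). □

## 4. Smooth Followers

The upper bounds use the following packing estimate, which is proved in Appendix A.

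**Lemma 3.** *Let $\Lambda\ge1$ and $\delta\in(0,1]$, and let $Z\subseteq\mathbb R^l$ be convex with diameter at most $\Lambda$. Let $\lambda_1,\dots,\lambda_m$ be $C^2$ functions whose gradients and Hessians have norm at most $\Lambda$ on $Z$. Suppose that $z_1,\dots,z_m\in Z$ satisfy*
$$
|\nabla\lambda_j(z_j)|\ge1/\Lambda,\qquad\lambda_j(z_i)\ge\lambda_j(z_j)+\delta\quad(i\ne j).
$$
*Then $m\le C(l,\Lambda)\,\delta^{-(l-1)/2}$.*

A response bounds a directional derivative at a point. Such a bound is described by $2n$ numbers, regardless of how many parameters the objective has.

**Theorem 3.** *Under response feedback with $\mathcal F\subseteq\mathcal C^3$, we have $s(\delta)\lesssim\delta^{-(n-1/2)}$ for $\delta\in(0,1)$. For price-free games, $s(\delta)\lesssim\delta^{-(n-1)}$.*

*Proof.* Define $\lambda_j(y,u,b):=b-\langle\nabla h_j(y),u\rangle$. Differentiating (3) and (4) at $t=0$ gives
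$$
\lambda_j(y_j,u_j,b_j)\le-\mu\delta/2,\qquad\lambda_j(y_i,u_i,b_i)\ge0\quad(i\ne j).
$$
Both inequalities persist if each pair $(u_i,b_i)$ is divided by $\|u_i\|_\infty\in[1/\sqrt n,1]$. Split the indices into $2n$ groups according to a facet of $[-1,1]^n$ that contains the rescaled $u_i$. In each group, the triples lie in a bounded convex set of dimension $2n$. There the $\lambda_j$ have bounded first and second derivatives, and $\partial_b\lambda_j=1$. Lemma 3 applies with $l=2n$.

In price-free games, we drop the coordinate $b$. Strong concavity gives $|\nabla_y\lambda_j|=|\nabla^2h_j(y)u|\ge\mu$, so Lemma 3 applies with $l=2n-1$. □

With value feedback, the functions $h_j$ agree at the observed responses. They can then differ only in directions that lead away from the set of these responses. We show that all such differences can be detected on an algebraic hypersurface. To this end we use the Yomdin–Gromov lemma in the following form; see Binyamini and Novikov (2021).

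**Lemma 4 (Yomdin–Gromov).** *Let $\Sigma\subseteq[-1,1]^l$ be a nonempty semialgebraic set of dimension at most $d\le l$, defined by polynomial equations and inequalities whose degrees sum to at most $\Delta$. Then $\Sigma$ is covered by the images of at most $C(l,\Delta)$ maps $(0,1)^d\to\Sigma$ of class $C^2$ whose partial derivatives up to order two are bounded by $2$.*

It is crucial that this bound is independent of the coefficients of the polynomials.

**Theorem 4.** *Under value feedback with $\mathcal F\subseteq\mathcal C^k$ and $k\ge4$, we have $s(\delta)\lesssim\delta^{-(n-1)/2-3n/k}$ for $\delta\in(0,1)$. If $\mathcal F$ consists of polynomials of degree less than $k$, then $s(\delta)\lesssim\delta^{-(n-1)/2}$.*

*Proof.* Put $\eta:=\gamma\delta^3$, where the constant $\gamma>0$ is chosen below. The constants $C$ in Steps 1–3 do not depend on $\gamma$. Since $s$ is nonincreasing, we may assume that $\delta$ is small. In particular, $\delta\le\eta^{1/k}$.

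*Step 1: Polynomial approximation.* Cover $B$ by $\lesssim\eta^{-n/k}$ cubes of side $\eta^{1/k}$. Let $I$ be the set of indices for which $y_i$ lies in a given cube. It suffices to prove $|I|\lesssim\delta^{-(n-1)/2}$, and we may assume $|I|\ge2$.

For $j\in I$, let $P_j$ be the Taylor polynomial of degree $k-1$ of $h_j-f$ at a fixed point of $B$ in the cube. It is $C$-Lipschitz on $B$. It approximates $h_j-f$ within $C\eta$ on all segments $y_i+[0,\delta]u_i$ with $i\in I$. For distinct $i,j\in I$ and $t\in[0,\delta]$, Lemma 2 gives
$$
|P_j(y_i)|\le C\eta,\qquad (P_i-P_j)(y_i+tu_i)-(P_i-P_j)(y_i)\ge\mu\delta t/2-C\eta. \tag{7}
$$
In the polynomial case no cubes are needed: we let $I$ contain all indices and take $P_j=h_j-f$.

*Step 2: A basis.* The span of the $P_j$ has dimension $D\le\binom{n+k-1}{n}$, and $D\ge1$ by (7). Among the $P_j$, choose a basis $q=(q_1,\dots,q_D)$ whose determinant, in fixed coordinates on the span, has maximal absolute value. By Cramer's rule, $P_j=\langle\alpha_j,q\rangle$ with $\alpha_j\in[-1,1]^D$.

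Remove the $D$ basis indices from $I$ and call the rest $I'$. We may assume $I'\ne\emptyset$. For $i\in I'$, the first part of (7) gives $|q(y_i)|\le C\eta$. The second part then yields
$$
\langle\alpha_i-\alpha_j,q(y_i+tu_i)\rangle\ge\mu\delta t/2-C\eta\qquad(i\in I',\ j\in I\setminus\{i\}). \tag{8}
$$

*Step 3: A common level set.* Put $\rho:=\mu\delta^2/(8\sqrt D)$ and let $i\in I'$. For small $\delta$ we have $|q(y_i)|\le\rho/2$, whereas (8) gives $|q(y_i+\delta u_i)|\ge\rho$. Hence there is $t_i\in(0,\delta]$ such that $w_i:=y_i+t_iu_i$ satisfies $|q(w_i)|=\rho$. As $q$ is $C$-Lipschitz, $t_i\ge\rho/(2C)$. Put $\zeta_i:=q(w_i)/\rho$. Since $\eta/\rho\le C\gamma\delta$, a sufficiently small choice of $\gamma$ turns (8) into
$$
\langle\alpha_i-\alpha_j,\zeta_i\rangle\ge c\delta\qquad(i,j\in I',\ i\ne j). \tag{9}
$$

*Step 4: Counting.* The points $(w_i,\zeta_i)$ lie in
$$
\Sigma:=\{(w,\zeta)\in B\times\mathbb R^D:\rho\zeta=q(w),\ |\zeta|^2=1\}.
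$$
This set is a graph over a subset of the zero set of $|q|^2-\rho^2$. That polynomial does not vanish at $y_i$ for $i\in I'$, so $\dim\Sigma\le n-1$. By Lemma 4, a bounded number of maps on $(0,1)^{n-1}$ cover $\Sigma$.

Fix one of these maps and let $\psi$ be its $\zeta$-component. For the indices that it covers, write $\zeta_i=\psi(\xi_i)$ and set
$$
z_i:=(\xi_i,\langle\alpha_i,\zeta_i\rangle)\in\mathbb R^n,\qquad\lambda_j(\xi,\tau):=\tau-\langle\alpha_j,\psi(\xi)\rangle.
$$
Then $\lambda_j(z_j)=0$, and $\lambda_j(z_i)\ge c\delta$ for $i\ne j$ by (9). The first and second derivatives of $\lambda_j$ are bounded, and $\partial_\tau\lambda_j=1$. By Lemma 3, the map covers $\lesssim\delta^{-(n-1)/2}$ indices. □

## 5. Nonsmooth Followers and Unknown Constraints

Without smoothness, cubes are no longer suitable neighborhoods. We replace them by sets on which a given concave function is nearly affine. For $\phi\in\mathcal L$ and $\eta\in(0,1]$, define
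$$
W(y):=\{z:\phi(y+z)+\phi(y-z)\ge2\phi(y)-\eta\},\qquad\omega(y):=\operatorname{vol}W(y).
$$
Each $W(y)$ is a symmetric convex body. By strong concavity, it lies in $\sqrt{\eta/\mu}\,B$. Let $A$ be an affine majorant of $\phi$ with $A(y)=\phi(y)$. The definition and the convexity of $A-\phi$ give
$$
0\le A-\phi\le t\eta\quad\text{on }y+tW(y),\qquad 0\le t\le1. \tag{10}
$$
If $y'\in y+\frac14W(y)$ and $z\in\frac14W(y)$, then (10) with $t=1/2$ yields $\phi(y'+z)+\phi(y'-z)\ge2A(y')-\eta\ge2\phi(y')-\eta$. Thus
$$
y'\in y+\tfrac14W(y)\quad\Longrightarrow\quad\tfrac14W(y)\subseteq W(y'). \tag{11}
$$
The following estimate, proved in Appendix A, limits how often these bodies can be small.

**Lemma 5.** *For all $\phi\in\mathcal L$ and $\eta\in(0,1]$, we have $\int_{2B}\omega(y)^{-2}\,dy\lesssim\eta^{-n}$.*

**Theorem 5.** *Under value feedback with $\mathcal F=\mathcal L$, we have $s(\delta)\lesssim\delta^{-n}$ for $\delta\in(0,1)$.*

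*Proof.* Consider a $\delta$-star and put $\eta:=\mu\delta^2/10$.

*Step 1: A common minorant.* Let $I_0$ be the set of indices $j$ with $h_j(y_j)<f(y_j)-\eta$. For $j\in I_0$, choose a supergradient $g_j$ of $h_j$ at $y_j$. For $i\ne j$, equation (5) gives
$$
f(y_i)=h_j(y_i)\le f(y_j)-\eta+\langle g_j,y_i-y_j\rangle.
$$
Apply Lemma 3 to $z_i=(y_i,f(y_i))\in\mathbb R^{n+1}$ and $\lambda_j(y,\tau)=\langle g_j,y\rangle-\tau$. It gives $|I_0|\lesssim\eta^{-n/2}\lesssim\delta^{-n}$.

Let $I$ contain the remaining indices, and put $\phi:=\min\{f,\min_{j\in I}h_j\}$. Then $\phi\in\mathcal L$, and
$$
\phi(y_i)\ge f(y_i)-\eta\qquad(i\in I). \tag{12}
$$
Using the bodies $W(y)$ of this function, define for $i\in I$
$$
U_i:=\{(y,v):y_i-y\in\tfrac15W(y),\ \delta u_i-v\in\tfrac15W(y)\}\subseteq2B\times2\delta B.
$$

*Step 2: The sets $U_i$ are disjoint.* Suppose that $(y,v)\in U_i\cap U_j$ with $i\ne j$. Let $A$ be an affine majorant of $\phi$ that touches at $y$. Put $\beta_i:=\delta(b_i-\langle\nabla A,u_i\rangle)$, and define $\beta_j$ likewise. By symmetry, we may assume $\beta_j\ge\beta_i$.

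The concave function $H:=h_j-A$ is at least $-\eta$ on $y+W(y)$, by (10) and $h_j\ge\phi$. Moreover, $H(y_i)\le\eta$ by (5) and (12). Inequalities (4) and (3) therefore give
$$
H(y_i+\tfrac\delta2u_i)\le\eta+\tfrac12\beta_i,\qquad H(y_j+\delta u_j)\ge-\eta+\beta_j+5\eta. \tag{13}
$$
The point $z:=2y_i-y_j+\delta u_i-\delta u_j$ satisfies
$$
z-y=2(y_i-y)-(y_j-y)+(\delta u_i-v)-(\delta u_j-v)\in W(y),
$$
so $H(z)\ge-\eta$. The midpoint of $z$ and $y_j+\delta u_j$ is $y_i+\frac\delta2u_i$. By concavity, $H$ is at least $\frac32\eta+\frac12\beta_j$ there. This contradicts the first inequality in (13).

*Step 3: Counting.* Consider the measure $\omega(y)^{-2}\,dy\,dv$. Let $y\in y_i+\frac1{20}W(y_i)$. By (11), $\frac14W(y_i)\subseteq W(y)$, and hence $y_i-y\in\frac15W(y)$. A second application of (11) gives $\omega(y)\le4^n\omega(y_i)$. The section of $U_i$ at $y$ has volume $5^{-n}\omega(y)$. Thus $U_i$ has measure at least
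$$
20^{-n}\omega(y_i)\cdot\frac{5^{-n}}{4^n\omega(y_i)}=400^{-n}.
$$
By Step 2 and Lemma 5,
$$
|I|\lesssim\delta^n\int_{2B}\omega(y)^{-2}\,dy\lesssim\delta^n\eta^{-n}\lesssim\delta^{-n}.\qquad\square
$$

Because Theorem 5 allows kinks, it extends to unknown constraints through an exact penalty.

**Corollary 1.** *Suppose that Assumption 1 holds and that the follower maximizes $f-\langle\pi(x),\cdot\rangle$ over $Y(x)\cap P$. Here both $f\in\mathcal L$ and the fixed closed convex set $P$ are unknown. Suppose that, for a known $\sigma>0$, every $Y(x)$ contains a point $y^\circ$ with $y^\circ+\sigma B\subseteq P$. Then, under value feedback, $n$ is both a lower and an upper exponent. The constants also depend on $\sigma$.*

*Proof.* Put $\tilde f:=f-(5M/\sigma)\operatorname{dist}(\cdot,P)$. This function belongs to $\mathcal L$ with $M$ replaced by $M+5M/\sigma$. Let $y\in Y(x)$ have distance $r>0$ from $P$, with nearest point $p$, and put $t=r/(r+\sigma)$. Then
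$$
y':=(1-t)y+ty^\circ=(1-t)p+t\big(y^\circ+\sigma(y-p)/r\big)\in Y(x)\cap P
$$
and $|y'-y|\le2r/\sigma$. Moving from $y$ to $y'$ lowers $f-\langle\pi(x),\cdot\rangle$ by at most $4Mr/\sigma$ and removes a penalty of $5Mr/\sigma$. A follower with objective $\tilde f$ and no hidden constraints therefore produces the same responses and values. Theorems 2 and 5 give the upper bounds. The lower bounds follow from Theorem 1(a) with $P=\mathbb R^n$. □

**Remark 1.** Neither the Slater condition nor strong concavity can simply be dropped. Take any number of distinct unit vectors $u_i$ with $\langle e,u_i\rangle\ge1/2$, and let $Y(x_i)=[0,u_i]$. With objective $f_{\theta_0}$, no prices, and the hidden set $P=[0,u_j]$, the follower leaves the origin only at $x_j$. The same happens without hidden constraints for the linear objective $\langle u_j,\cdot\rangle$ and prices $\pi(x_i)=tu_i$, with $t<1$ sufficiently close to $1$. In both cases he moves by at least $1/2$. By the lower-bound argument of Theorem 2, no number of rounds suffices for all games, even with values.

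For nonsmooth followers without values, we have the following bound.

**Proposition 1.** *Under response feedback with $\mathcal F=\mathcal L$, we have $s(\delta)\lesssim\delta^{-(5n-1)/2}$ for $\delta\in(0,1)$.*

*Proof.* Let $g_i$ be a supergradient of $h_i$ at $w_i:=y_i+\frac\delta2u_i$. By (6), $\langle g_i,u_i\rangle\ge b_i+\mu\delta/4$. Partition $B$ into $\lesssim\delta^{-2n}$ cells of diameter at most $\eta:=\mu\delta^2/(32M)$. If $i\ne j$ and $w_i,w_j$ share a cell, then
$$
h_j(y_i)\le h_j(w_j)+\langle g_j,y_i-w_j\rangle\le h_j(w_i)-\tfrac\delta2\langle g_j,u_i\rangle+2M\eta.
$$
Together with (4), this gives $\langle g_j,u_i\rangle\le b_i+\mu\delta/8$. Lemma 3, applied to $z_i=g_i$ and $\lambda_j=-\langle u_j,\cdot\rangle$, shows that each cell contains $\lesssim\delta^{-(n-1)/2}$ of the indices. □

## 6. Lower Bounds

**Theorem 6.** *For small $\delta$, we have $s(\delta)\gtrsim\delta^{-d}$ in each of the following cases.*

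| Case | Class | Feedback | Games | $d$ |
|---|---|---|---|---|
| (i) | $\mathcal D$ | responses | price-free | $n-1$ |
| (ii) | $\mathcal D$ | responses | all | $n-1/2$ |
| (iii) | $\mathcal D$ | values | price-free | $(n-1)/2$ |
| (iv) | $\mathcal L$ | values | price-free | $n$ |
| (v) | $\mathcal L$ | responses | all | $2n-1$ |

*Proof.* In each case we choose $y_i\in\frac12B$, vectors $u_i$ with $\frac12\le|u_i|\le2$, and numbers $|b_i|\le1$. We set $Y(x_i):=y_i+[0,\frac14]u_i$ and $\pi(x_i):=b_iu_i/|u_i|^2$. For a constant $\gamma>0$, we will ensure that
$$
\langle\nabla h(y_i),u_i\rangle\le b_i\ \text{ for }h\in\{f\}\cup\{h_j:j\ne i\},\qquad
\langle\nabla h_i(y_i),u_i\rangle\ge b_i+\gamma\delta. \tag{14}
$$
Then $f$ and all $h_j$ with $j\ne i$ respond to $x_i$ with $y_i$. In all cases, the second derivative of $h_i$ along $u_i$ is bounded, so its response is more than $c\delta$ away from $y_i$. We thus obtain a $c\delta$-star for response feedback. It is also a star for value feedback if (5) holds.

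In the first three cases, $f=f_{\theta_0}$. We fix a unit vector $u_0\perp e$ without zero entries. Given a space $E$, we choose $\gtrsim\delta^{-(\dim E)/2}$ points $\xi_i$ in a sufficiently small fixed ball around $0\in E$, with $|\xi_i-\xi_j|^2\ge\delta$ for $i\neq j$. The constructions will satisfy
$$
\langle\nabla f(y_i),u_i\rangle-b_i=-|\xi_i|^2,\qquad
\langle\nabla h_j(y_i),u_i\rangle-b_i=\delta-|\xi_i-\xi_j|^2, \tag{15}
$$
which implies (14). The smallness of the ball ensures that $h_j\in\mathcal D$ and that $y_i,u_i,b_i$ obey the stated bounds.

(i) We have $\langle\nabla f_\theta(y),u\rangle=\langle\theta,(u,-y\circ u)\rangle$, where $\circ$ is the entrywise product. Put $\nu_0:=(u_0,0)$, which is a unit vector orthogonal to $\theta_0$. Every vector near $\nu_0$ equals $(u,-y\circ u)$ for some $u$ near $u_0$ and $y$ near $0$. Let $E=\{\theta_0,\nu_0\}^\perp$, of dimension $2n-2$. Set $b_i=0$ and $h_j=f_{\theta_j}$, where
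$$
\theta_j:=\theta_0+\xi_j+(\delta-|\xi_j|^2)\nu_0,\qquad
(u_i,-y_i\circ u_i):=\nu_0+2\xi_i-|\xi_i|^2\frac{\theta_0}{|\theta_0|^2}.
$$
Expanding the inner products gives (15).

(ii) Let $E=\nu_0^\perp$, of dimension $2n-1$, and define $\theta_j$ by the same formula. Set $(u_i,-y_i\circ u_i):=\nu_0+2\xi_i$ and $b_i:=2\langle\theta_0,\xi_i\rangle+|\xi_i|^2$. Again (15) holds.

(iii) Let $E=\mathbb R\times\{e,u_0\}^\perp$, of dimension $n-1$, and write $\xi_i=(\tau_i,v_i)$. Set $b_i=0$ and
$$
y_i:=\tau_ie,\qquad u_i:=u_0+v_i-\frac{|\xi_i|^2}{1-\tau_i}\,e,
$$
$$
h_j(y):=f(y)+\big\langle(\delta-|\xi_j|^2)u_0+2v_j,\,y\big\rangle+\sqrt n\,\tau_j\langle u_0,y\circ y\rangle.
$$
All $h_j$ agree with $f$ on the line $\mathbb Re$, so (5) holds. Equation (15) follows from
$$
\nabla f(y_i)=(1-\tau_i)e,\qquad\nabla(h_j-f)(y_i)=(\delta-|\xi_j|^2+2\tau_i\tau_j)u_0+2v_j.
$$

In the last two cases, let $f=-|\cdot|^2/2$. Fix a smooth function $\chi$ with compact support in the interior of $B$ and $\chi(0)=1$.

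(iv) Choose $\gtrsim\delta^{-n}$ points $y_i\in\frac12B$ at mutual distance at least $\delta$, and unit vectors $u_i\perp y_i$. Set $b_i=0$ and
$$
h_j(y):=f(y)+\gamma\delta\,\langle u_j,y-y_j\rangle\,\chi\big((y-y_j)/\delta\big).
$$
The gradient and Hessian of the perturbation have norm at most $C\gamma$, so $h_j\in\mathcal L$ for small $\gamma$. The perturbation has gradient $\gamma\delta u_j$ at $y_j$ and vanishes near all other $y_i$. This gives (14) and (5).

(v) Write $y=(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $y_i=(t_i,z_i)$ run through the $\gtrsim\delta^{-(2n-1)}$ points of $\delta\mathbb Z\times\delta^2\mathbb Z^{n-1}$ in $\frac12B$. Set $u_i=(1,0)$ and $b_i=-t_i$. Let $G(z):=|z|^2/(2\delta^2)$ for $|z|\le\delta^2$ and $G(z):=|z|-\delta^2/2$ otherwise. This function is convex, differentiable, and $1$-Lipschitz. Define
$$
h_j(t,z):=f(t,z)-G(z-z_j)+\gamma\delta\,(t-t_j)\,\chi\Big(\frac{t-t_j}{\delta},\frac{z-z_j}{\delta^2}\Big).
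$$
The last term has gradient of norm at most $C\gamma$. Its Hessian is at most $C\gamma\operatorname{diag}(1,\delta^{-2}I)$ as a quadratic form. Near its support, the first two terms have Hessian $-I-\operatorname{diag}(0,\delta^{-2}I)$. Hence $h_j\in\mathcal L$ for small $\gamma$. The function $G$ does not depend on $t$, and the last term vanishes near every grid point except $y_j$. Thus (14) holds. □

*Proof of Theorem 1.* The number $s(\delta)$ cannot decrease when the class of objectives or of games is enlarged. By Theorem 2, all lower exponents therefore follow from Theorem 6. The upper exponents in (a), (b), (c), and (d) follow from Theorem 5, Theorem 4, Theorem 3, and Proposition 1, respectively. □

## 7. Conclusion

Under Assumptions 1 and 2, the leader can approach her global full-information optimum at a rate that is independent of her decision space. With value feedback, we determined the exponent for infinitely smooth followers and for arbitrary strongly concave Lipschitz followers. The latter result includes unknown convex constraints under a uniform Slater condition. In both cases, observing values lowers the exponent. Among smooth classes containing the diagonal quadratics, a parametric model does not.

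Several questions remain. First, the exponent for nonsmooth followers without values is open between $2n-1$ and $(5n-1)/2$. Second, we do not know the exact dependence on $k$ in Theorem 1(b). Third, Algorithm 1 requires global optimization between rounds, and we make no claim about its running time. Finally, our analysis does not cover noisy observations or coupling constraints.

## Appendix A. Auxiliary Results

The first proof adapts the argument of Dudley (1974) for approximating convex bodies, using the change of variables of Minty (1962).

*Proof of Lemma 3.* Let $a_j:=\nabla\lambda_j(z_j)/|\nabla\lambda_j(z_j)|$. Taylor's theorem gives
$$
\langle a_j,z_i-z_j\rangle+\Lambda^2|z_i-z_j|^2\ge\delta/\Lambda\qquad(i\ne j). \tag{16}
$$
Put $r:=1/(4\Lambda^2)$ and $w_j:=z_j-ra_j$. Adding (16) for $(i,j)$ and $(j,i)$ yields
$$
\langle w_i-w_j,z_i-z_j\rangle\ge\tfrac12|z_i-z_j|^2+2r\delta/\Lambda.
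$$
Hence $|w_i-w_j|\ge2\sqrt{r\delta/\Lambda}$.

Inequality (16) also implies $|z_j-w_i|^2=|z_j-z_i+ra_i|^2\ge r^2$. Since $z_j-w_i=ra_j-(w_i-w_j)$, it follows that
$$
\langle a_j,w_i-w_j\rangle\le|w_i-w_j|^2/(2r). \tag{17}
$$
Split the indices into $C(l,\Lambda)$ groups such that, in each group, $|w_i-w_j|\le r/2$ and all $a_j$ are within $1/4$ of one unit vector $a$. Within a group, (17) for $(i,j)$ and $(j,i)$ gives $|\langle a,w_i-w_j\rangle|\le|w_i-w_j|/2$. The projections of the $w_i$ onto $a^\perp$ are therefore $\sqrt{r\delta/\Lambda}$-separated. They lie in a bounded subset of a space of dimension $l-1$, which proves the claim. □

The second proof uses a change of variables by the logarithmic Laplace transform, as in Klartag (2006). It also uses the following consequence of Lovász and Vempala (2007, Theorem 5.14). There is $C_n\ge1$ such that every log-concave density $p$ on $\mathbb R^n$ with mean $y$ and covariance matrix $S$ satisfies
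$$
p(y+z)\ge \exp(-C_n)\sup p\qquad\text{for }z\in\tfrac19S^{1/2}B. \tag{18}
$$

*Proof of Lemma 5.* For $g\in\mathbb R^n$, define
$$
\Phi(g):=\eta\log\int_{\mathbb R^n}\exp\Big(\frac{\phi(z)-\langle g,z\rangle}{\eta}\Big)\,dz.
$$
Strong concavity makes $\Phi$ finite and smooth. Let $p_g$ be the density proportional to the integrand, with mean $m(g)$ and covariance $S(g)$. Then $m=-\nabla\Phi$, and its Jacobian is $m'=-S/\eta$. Since $S$ is positive definite, $m$ is injective.

For fixed $y$, the function $\Phi(g)+\langle g,y\rangle$ tends to infinity with $|g|$. To see this, restrict the integral to the unit ball around $y-2g/|g|$. A minimizer of this function satisfies $m(g)=y$. Thus $m$ is a diffeomorphism of $\mathbb R^n$.

Let $y=m(g)\in2B$. For $z\in\frac19S(g)^{1/2}B$, inequality (18) gives
$$
\phi(y+z)+\phi(y-z)-2\phi(y)\ge-2C_n\eta.
$$
The left-hand side is concave in $z$ and vanishes at $0$. Hence $z/(2C_n)\in W(y)$, and
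$$
\omega(y)^2\gtrsim\det S(g)=\eta^n|\det m'(g)|.
$$
For $g\ne0$, inequality (18) also gives $p_g(y-g/|g|)\le\exp(C_n)\,p_g(y)$. As $\phi$ is $M$-Lipschitz on $3B$, this implies $|g|\le M+C_n$. Substituting $y=m(g)$, we obtain
$$
\int_{2B}\omega(y)^{-2}\,dy\lesssim\eta^{-n}\operatorname{vol}\big((M+C_n)B\big).\qquad\square
$$
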